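# Power laws and universality in non-degenerate sparse ERGMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential Random Graph Models on sparse graphs are studied for sufficient statistics which depend on neighborhoods of any finite depth. The growth criterion known to exclude degeneracy for functions of the degrees is shown to do so at every depth. At depth one this criterion forces light tails, but at depth two it does not. For every $\alpha>1$, an explicit statistic of linear growth gives a limiting degree distribution of tail index exactly $\alpha$, on an open set of parameters. More generally, non-degenerate models are universal. Take any locally tree-like limit of connected graphs with power law exponent $\tau>2$, such as preferential attachment. Then some model with fixed parameters matches its neighborhood distribution to any prescribed accuracy, and matches the frequency of every degree, however large, within a factor $1\pm\varepsilon$. The parameters can be estimated consistently from a single graph.

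## 1. Introduction

An Exponential Random Graph Model (ERGM) describes a network through a few sufficient statistics [14, 21]. The best known obstacle to using these models is degeneracy: for many natural statistics, the model concentrates on nearly empty or nearly complete graphs [15]. Snijders et al. [21] proposed statistics designed to avoid this. Mukherjee [18] explained their success for statistics of the form $\sum_v f(d_v)$, where $d_v$ is the degree of $v$. He proved that if $|f(i)|=o(i\log i)$, then at every parameter value the sparse model has a linear number of edges and a finite limiting log normalizing constant.

The same condition forces the limiting degree distribution to have all exponential moments, whereas many observed networks have heavy tailed degrees [16]. One may suspect that this is the price of non-degeneracy. A vertex of a sparse Erdős–Rényi graph has degree $k$ with probability roughly $1/k!$. A power law therefore seems to need a reward of order $k\log k$, which is exactly what the criterion excludes [18, Remark 1.6].

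The physics literature on equilibrium networks mostly points the same way. In the ensembles of [7, 20], power laws occur on a phase boundary. Berg and Lässig [4] treat pair interactions between degrees by a saddle point computation, and note that power laws are not generic. Closest in spirit to this paper, Baiesi and Manna [3] observed power laws in simulations of a rewiring dynamics which favors links between unequal degrees. Rigorous work on ERGMs covers dense graphs [10], graphs of diverging mean degree [11], and a sparse model with clustering [8]. Heavy tails can of course be imposed by giving each vertex its own parameter or latent weight. However, we know of no ERGM with finitely many local statistics that has been proved to have power law degrees on an open set of parameters.

This paper shows that the suspicion is wrong once a statistic can see the degrees of neighbors, a setting proposed in [18, Section 1.5]. The cost $k\log k$ of a hub can be shared among its $k$ neighbors, each of which needs to gain only about $\log k$. A statistic of linear growth can supply this gain if the neighbors are themselves hubs on a smaller scale. The result is an infinite hierarchy of hubs which persists over a whole range of parameters, and which is flexible enough to reproduce any power law of exponent larger than two.

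### 1.1. Outline of the paper

Section 1.2 introduces the statistics and the model, and Sections 1.3 and 1.4 state the results. Section 2 applies them to three examples. Section 3 states four lemmas, deduces the main theorems from them in Section 3.1, and proves the lemmas in Section 3.2. The result on estimation is proved in Section 3.3.

The large deviation principle of Bordenave and Caputo [6] supplies compactness and the normalizing constant. The results on tails rest on an exact identity satisfied by every limit of the model (Lemma 3.3).

### 1.2. Examples

**Definition 1.1.** All graphs are simple and locally finite. For a finite graph $G$, let $|G|$ be the number of vertices, $E(G)$ the number of edges, and $h_k(G)$ the number of vertices of degree $k$.

Let $B_r(G,v)$ be the union of all paths of length at most $r$ starting at $v$, rooted at $v$. Thus $B_1$ records only the degree of $v$, while $B_2$ also records the degrees of its neighbors and the triangles through it.

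Let $\mathcal G_*$ be the space of isomorphism classes of connected rooted graphs, with the local topology generated by the sets $\{B_r=b\}$. Probability measures on $\mathcal G_*$ carry the weak topology. The empirical neighborhood distribution $U(G)$ is the law of the component of $G$ containing a uniformly chosen root.

Under a probability measure $\rho$ on $\mathcal G_*$, the root is denoted by $o$ and its degree by $d$. Write $\rho[F]$ for the mean of $F$, and set $\rho[F;A]:=\rho[F1_A]$ and $\mu_\rho(k):=\rho(d=k)$.

**Definition 1.2.** A statistic $H(G)=\sum_vF(G,v)$ is *admissible*, of depth $r$, if $F(G,v)$ depends only on the isomorphism class of $B_r(G,v)$, and
$$|F(G,v)|\le\psi(d_v)\quad\text{for some function }\psi\text{ with }\lim_{i\to\infty}\frac{\psi(i)}{i\log i}=0.\tag{1.1}$$
An admissible statistic is *Lipschitz*, with constant $\Lambda$, if adding an edge between two components of a forest changes it by at most $\Lambda$.

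At depth one, (1.1) is the criterion of [18]. The following statistics are admissible.

**(a) Degree statistics.** The geometrically weighted degree, the alternating $k$-star, the number of isolated vertices and the Yule statistic [18, 21] all equal $\sum_vf(d_v)$ for some $f$ with bounded increments. They are Lipschitz.

**(b) The alternating $k$-triangle.** Up to a constant factor this is $\sum_{uv}(1-\gamma^{\,\mathrm{sp}(u,v)})$, where the sum is over edges, $\gamma\in(0,1)$, and $\mathrm{sp}(u,v)$ counts common neighbors [21]. It has depth two and satisfies (1.1) with $\psi(i)=i$. It vanishes on forests, so it is Lipschitz.

**(c) The prominence statistic.** Let $M_v$ be the largest degree among $v$ and its neighbors. For $\alpha>1$, set
$$T_\alpha(G):=\sum_v d_v\Big(\frac{d_v}{M_v}\Big)^{\alpha-1},\tag{1.2}$$
where an isolated vertex contributes $1$. Each vertex contributes its degree, discounted according to how far its best connected neighbor outranks it. This statistic has depth two, and $0\le T_\alpha(G)\le |G|+2E(G)$.

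Let $\mathbb P_{n,\beta}$ be the Erdős–Rényi law on $n$ labelled vertices with edge probability $\beta/n$. The model studied here is
$$\mathbb Q_{n,\beta,H}(G):=\mathbb P_{n,\beta}(G)\,e^{H(G)-Z_n(\beta,H)},\tag{1.3}$$
where $Z_n(\beta,H)$ is the log normalizing constant. Neither $\beta>0$ nor $H$ depends on $n$.

### 1.3. Statement of main results

The model may have several phases, so the results are stated for all of its possible limits.

**Definition 1.3.** A probability measure $\rho$ on $\mathcal G_*$ is a *limit state* of (1.3) if
$$\limsup_{n\to\infty}\mathbb Q_{n,\beta,H}(U(G)\in O)>0$$
for every neighborhood $O$ of $\rho$. The set of limit states is denoted by $\mathcal M(\beta,H)$.

The first theorem shows that admissible statistics of any depth are non-degenerate in the sense of [18, Corollary 1.5]. Admissible statistics form a vector space, so it applies at all parameter values.

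**Theorem 1.4.** *Let $H=\sum_vF(G,v)$ be admissible, and let $G$ have law $\mathbb Q_{n,\beta,H}$.*

*(a) With $I_\beta$ the rate function of Theorem 3.1,*
$$\lim_{n\to\infty}\frac1nZ_n(\beta,H)=\sup\{\rho[F]-I_\beta(\rho):I_\beta(\rho)<\infty\}.$$
*The limit is finite. With $\theta H$ in place of $H$, it is continuous in $\theta\in\mathbb R$.*

*(b) There are constants $0<c<C$ such that $cn\le E(G)\le Cn$ with probability tending to one.*

*(c) The set $\mathcal M(\beta,H)$ is non-empty and compact, and $U(G)$ lies in any given open set containing it with probability tending to one. Every limit state is supported on trees and satisfies $\sum_{k\ge1}\mu_\rho(k)\,k\log k<\infty$.*

*(d) If $H$ is Lipschitz with constant $\Lambda$, then every limit state satisfies $\mu_\rho(k)\le(\beta e^\Lambda)^k/k!$.*

By part (d), no combination of the statistics in examples (a) and (b) can produce a heavy tail. Adding the single statistic $T_\alpha$ changes this.

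**Theorem 1.5.** *Let $\alpha>1$ and $\beta>0$, let $H_0$ be Lipschitz, and set $H=H_0-\theta T_\alpha$.*

*(a) If $\theta\le0$, then every limit state satisfies $\mu_\rho(k)\le C^k/k!$ for some $C$.*

*(b) There is $\theta_0<\infty$ such that, for all $\theta\ge\theta_0$, every limit state satisfies*
$$\sum_{k\ge1}k^p\mu_\rho(k)<\infty\ \text{ for }p<\alpha,\qquad \sum_{k\ge1}k^p\mu_\rho(k)=\infty\ \text{ for }p>\alpha.$$

*(c) Suppose further that adding any edge to any graph changes $H_0$ by a uniformly bounded amount. Then for $\theta\ge\theta_0$ and $\gamma<\big(1+\alpha+\frac{\alpha}{\alpha-1}\big)^{-1}$, the largest degree exceeds $n^\gamma$ with probability tending to one.*

Part (b) identifies the tail index through moments, and does not assert that $\mu_\rho(k)$ varies regularly. The next theorem, which is the main result, controls the frequency of every degree together with the local structure.

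**Theorem 1.6.** *Let $\rho_*$ be the limit of $U(\Gamma_n)$ for a sequence of finite connected graphs $\Gamma_n$. Suppose that $\rho_*$ is supported on trees, and that its degree distribution satisfies $q_k=k^{-\tau+o(1)}$ for some $\tau>2$. Fix $r\ge1$ and $\varepsilon\in(0,1)$.*

*Then there is an admissible statistic $T$, with $\psi(i)=C(1+i)$, which has the following property. For every $\beta>0$ and every Lipschitz $H_0$, there is $\theta_0<\infty$ such that for all $\theta\ge\theta_0$ and all $\rho\in\mathcal M(\beta,H_0-\theta T)$:*

*(a) the laws of $B_r$ under $\rho$ and $\rho_*$ are within $\varepsilon$ in total variation;*

*(b) simultaneously for all $k$ with $q_k>0$,*
$$(1-\varepsilon)q_k\le\mu_\rho(k)\le(1+\varepsilon)q_k.$$

**Remark 1.7.** In Theorems 1.5(b) and 1.6, the threshold $\theta_0$ depends on $(\beta,H_0)$ only through the function $\psi$ of $H_0$ and an upper bound on $\Lambda+|\log\beta|$. Hence in any finite dimensional family built from the new statistic and Lipschitz statistics, the conclusions hold on an open set of parameters. No parameter is tuned to a critical value.

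**Remark 1.8.** The assumptions on trees and on $\tau$ in Theorem 1.6 are sharp, apart from the boundary case $\tau=2$. By Theorem 1.4(c), conclusion (a) can hold for all $r$ and $\varepsilon$ only if $\rho_*$ is supported on trees, and conclusion (b) is impossible if $\tau<2$.

Conclusion (a) is a soft fact, similar to the finite forcibility of step graphons [17]. The substance of the theorem is the uniformity in (b). For fixed $\theta$ and large $k$, the cost $k\log k$ of a hub exceeds every penalty the model can place on that hub, so (b) cannot be obtained by simply letting $\theta$ grow.

### 1.4. Identifiability and estimating parameters

Let $H=\sum_{i=1}^p\theta_iT_i$, where the $T_i$ are known admissible statistics. In [18, Theorem 1.9], parameters are estimated by regressing logarithms of degree frequencies. At larger depth, small components can play the same role.

For a finite tree $t$, let $N_t(G)$ be the number of components of $G$ isomorphic to $t$. With $\bullet$ denoting a single vertex, set
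$$V(t):=\big(E(t),\ T_1(t)-|t|T_1(\bullet),\ \dots,\ T_p(t)-|t|T_p(\bullet)\big).$$

**Theorem 1.9.** *Let $\mathcal T$ be a finite set of finite trees such that the vectors $V(t)$, $t\in\mathcal T$, span $\mathbb R^{p+1}$. Then, at every parameter value, the estimate*
$$\mathop{\mathrm{argmin}}_{\vartheta\in\mathbb R^{p+1}}\ \sum_{t\in\mathcal T}\Big\{\log\frac{|\mathrm{Aut}(t)|\,n^{|t|-1}N_t(G)}{h_0(G)^{|t|}}-\vartheta\cdot V(t)\Big\}^2$$
*is well defined with probability tending to one, and converges in probability to $(\log\beta,\theta_1,\dots,\theta_p)$.*

For the single statistic $T_\alpha$, one may take the paths on two and four vertices, for which $V$ equals $(1,0)$ and $(3,2^{2-\alpha})$. Small components can be rare, and no claim of efficiency is made.

### 1.5. Scope for future work

We do not determine when the limit state is unique, nor where the transition between parts (a) and (b) of Theorem 1.5 occurs. The statistic in Theorem 1.6 is tailored to its target, and it would be useful to find a formula as simple as (1.2) which yields a regularly varying law. Finally, Theorem 1.4(c) shows that clustering requires parameters which grow with $n$, as in [8]. Combining such terms with the present construction is open.

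## 2. Some examples

### 2.1. The standard specification

Let $H_0$ be any linear combination of the geometrically weighted degree and the alternating $k$-triangle. By Theorem 1.4 this model is non-degenerate for all fixed coefficients, and its degree frequencies decay factorially.

Now add the term $-\theta T_{3/2}$. The model remains non-degenerate for every $\theta\in\mathbb R$. For all large $\theta$, each of its limiting degree distributions has finite mean and infinite variance.

### 2.2. Preferential attachment

The preferential attachment graph with $m$ edges per new vertex, with multiple edges merged, is connected and converges locally to a random tree [5]. Its limiting degree distribution is
$$q_k=\frac{2m(m+1)}{k(k+1)(k+2)},\qquad k\ge m.$$
Theorem 1.6 applies with $\tau=3$. It gives an exchangeable two parameter ERGM, with no growth mechanism and no latent variables, which reproduces all these frequencies within a factor $1\pm\varepsilon$, and the law of the $r$-neighborhood within $\varepsilon$.

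### 2.3. The configuration model

Theorem 1.6 also applies to the giant component of a supercritical configuration model with exponent $\tau>2$, whose local limit is a Galton–Watson tree conditioned to survive [16].

This example shows that some approximation error is unavoidable. Suppose that $\tau>3$ and that all degrees are at least three, so that no conditioning is needed. Given $d=k$, the branches at the root are independent, and their law does not depend on $k$.

Let $H$ be admissible of depth $r$, with $\psi$ taken non-decreasing. The change $\Delta$ in $H$ caused by attaching the root to its branches satisfies
$$\Delta\le2\sum_{v\in B_r}\psi(d_v).$$
The right side has conditional mean $2\psi(k)+O(k)$. So for large $k$, the event $\{d=k,\ \Delta\le\frac12k\log k\}$ has probability at least $q_k/2$. Under a limit state, (3.2) below bounds its probability by $\beta^kk^{k/2}/k!$. Hence this tree is not itself a limit state of any admissible model.

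## 3. Proofs of main results

We abbreviate $\mathbb P_{n,\beta}$, $\mathbb Q_{n,\beta,H}$ and $\mu_\rho$ to $\mathbb P$, $\mathbb Q$ and $\mu$.

A measure $\rho$ is *unimodular* if it obeys the mass transport principle [1]: whenever vertices send non-negative mass to one another by an isomorphism invariant rule, the expected mass sent by the root equals the expected mass it receives. Every $U(G)$ is unimodular, and so is every limit of such measures. We use the following result.

**Theorem 3.1** ([6, Theorems 1.2 and 1.8]). *Under $\mathbb P_{n,\beta}$, the measure $U(G)$ satisfies a large deviation principle with speed $n$ and a good rate function $I_\beta$. If $I_\beta(\rho)<\infty$, then $\rho$ is unimodular and supported on trees.*

The first lemma collects consequences of the growth condition. Set $\Psi(G):=\sum_v\log d_v!$.

**Lemma 3.2.** *Let $H$ be admissible.*

*(a) There is a constant $C$, depending only on $\psi$ and an upper bound on $\beta$, such that*
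$$\mathbb E_{\mathbb P}e^{\Psi/4}\le e^{Cn},\qquad|Z_n(\beta,H)|\le Cn,\qquad\mathbb E_{\mathbb Q}e^{\Psi/8}\le e^{Cn},$$
*and $\rho[\log d!]\le4I_\beta(\rho)+C$ for all $\rho$.*

*(b) The set $\mathcal M(\beta,H)$ is non-empty and compact, and $I_\beta$ is finite on it. For every open $O\supset\mathcal M(\beta,H)$ we have $\mathbb Q(U(G)\in O)\to1$.*

*(c) Let $T=\sum_vF'(G,v)$ be admissible, and let $J\subset\mathbb R$ be closed. If $\mathbb Q(T/n\in J)\to1$, then $\rho[F']\in J$ for every limit state.*

For rooted trees $t,t'$, let $\Delta(t,t')$ be the change in $H$ when their roots are joined by an edge. Let $\Delta_*(t_1,\dots,t_k)$ be the change in $H$ when an isolated vertex is joined to the roots of $t_1,\dots,t_k$. Only finitely many summands of $H$ change, so both quantities make sense for infinite trees.

For adjacent vertices $u,v$ of a tree, let $t_{u\setminus v}$ be the component of $u$ after deleting the edge $uv$, rooted at $u$. The trees $t_{u\setminus o}$, $u\sim o$, are the *branches* at the root. The next lemma is an analogue of the Georgii–Nguyen–Zessin equation for Gibbs point processes [19].

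**Lemma 3.3.** *Let $H$ be admissible, and let $\rho$ be a limit state. For every measurable $f\ge0$,*
$$\rho\Big[\sum_{u\sim o}f(t_{o\setminus u},t_{u\setminus o})\Big]=\beta\iint f(t,t')\,e^{\Delta(t,t')}\,\rho(dt)\rho(dt').\tag{3.1}$$
*For every symmetric measurable function $f\ge0$ of the $k$ branches,*
$$\rho[f;\,d=k]=\mu(0)\frac{\beta^k}{k!}\int f\,e^{\Delta_*}\,d\rho^{\otimes k}.\tag{3.2}$$
*In particular, $\mu(k)>0$ for all $k\ge0$.*

We now specialize these identities. The *profile* $x_v$ of a vertex is the multiset of degrees of its neighbors. For a profile $x$, write $|x|$ for its size, $x(k)$ for the multiplicity of $k$, and $x+k$ for the profile with one more entry $k$. For adjacent $u,v$, let $x_{u\setminus v}$ be $x_u$ with the entry of $v$ removed. Suppose that
$$H=H_1-\theta\sum_v\varphi(x_v),$$
where the sum is admissible and $H_1$ is Lipschitz with constant $\Lambda$. Fix $\lambda\ge\Lambda+|\log\beta|$.

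For a rooted tree $t$, let $D(t,k)$ be the change in $\sum_{v\in t}\varphi(x_v)$ when the root gains a new neighbor of degree $k$. Given a limit state $\rho$, define
$$y_k(x):=\rho\big[e^{-\theta D(t,k)};\,x_o=x\big],\qquad Y_k:=\sum_xy_k(x),\qquad z:=\mu(0)e^{\theta\varphi(\emptyset)}.$$
The number $Y_k$ measures the demand for neighbors of degree $k$, and plays the role of the order parameters in [4]. Only the root sees the value of $k$, so
$$y_k(x)=y_i(x)\,e^{-\theta\{\varphi(x+k)-\varphi(x+i)\}}.\tag{3.3}$$
We write $A=e^{\pm\lambda}A'$ to mean $e^{-\lambda}A'\le A\le e^\lambda A'$.

**Lemma 3.4.** *In this setting $0<Y_k<\infty$ for all $k\ge1$, and the following hold.*

*(a) Let $\mathcal A$ be a permutation invariant set of $k$-tuples of profiles. The probability that $d=k$ and $(x_{u\setminus o})_{u\sim o}\in\mathcal A$ equals*
$$e^{\pm\lambda k}\,\frac z{k!}\sum_{(x^1,\dots,x^k)\in\mathcal A}e^{-\theta\varphi(\{|x^1|+1,\dots,|x^k|+1\})}\prod_{i=1}^ky_k(x^i).$$
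*In particular, if $\theta\ge0$ and $\underline\varphi\le\varphi\le\overline\varphi$ on profiles of size $k$, then*
$$e^{-\lambda k-\theta\overline\varphi}\le\frac{k!\,\mu(k)}{zY_k^k}\le e^{\lambda k-\theta\underline\varphi}.\tag{3.4}$$

*(b) The expected number of neighbors $u$ of the root with $x_{o\setminus u}=x$ and $x_{u\setminus o}=x'$ equals*
$$e^{\pm\lambda}\,y_{|x'|+1}(x)\,y_{|x|+1}(x').$$

The last lemma describes the effect of a large penalty. Call $T=\sum_vF'(G,v)$ *cover invariant* if $F'$ is preserved by covering maps of graphs. Statistics built from profiles have this property.

**Lemma 3.5.** *Let $H_0$ and $T=\sum_vF'(G,v)$ be admissible. Suppose that $T$ is cover invariant and that $\inf_\Gamma T(\Gamma)/|\Gamma|=0$, the infimum being over all finite graphs. Then, uniformly over $\rho\in\mathcal M(\beta,H_0-\theta T)$,*
$$\rho[F']\to0\quad\text{and}\quad\rho[d]=O(\theta)\qquad\text{as }\theta\to\infty.$$
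*These bounds depend on $(\beta,H_0)$ only through the function $\psi$ of $H_0$ and an upper bound on $|\log\beta|$.*

### 3.1. Proofs of Theorems 1.4, 1.5 and 1.6

**Proof of Theorem 1.4.** (a) Let $F_m:=F1\{d\le m\}$, and let $H_m$ be the corresponding statistic. By (1.1), $|F-F_m|\le\epsilon_m\log d!$ with $\epsilon_m\to0$. By Lemma 3.2(a), the mean of $\Psi$ is at most $Cn$ under both $\mathbb Q_{n,\beta,H}$ and $\mathbb Q_{n,\beta,H_m}$. Jensen's inequality under each of these two laws gives
$$|Z_n(\beta,H)-Z_n(\beta,H_m)|\le C\epsilon_mn.$$

The function $F_m$ is bounded and continuous. By Theorem 3.1 and Varadhan's lemma [12, Theorem 4.3.1], $Z_n(\beta,H_m)/n$ converges to $\sup_\rho\{\rho[F_m]-I_\beta(\rho)\}$.

Lemma 3.2(a) also gives $\rho[\psi(d)]\le\frac12I_\beta(\rho)+C$. So all these suprema, and the one for $F$, may be restricted to a common level set of $I_\beta$. On that set $\rho[F_m]\to\rho[F]$ uniformly, which proves the formula. The limit is a finite convex function of $\theta$, and hence continuous.

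(c) This follows from Lemma 3.2(a), (b) and Theorem 3.1.

(b) The upper bound holds because $\Psi\le Cn$ with probability tending to one. For the lower bound, note that $\rho\mapsto\mu_\rho(1)$ is continuous, and is positive on the compact set $\mathcal M(\beta,H)$ by Lemma 3.3.

(d) Take $f=1$ in (3.2), and use $\Delta_*\le\Lambda k$. ∎

**Proof of Theorem 1.5.** Set $a:=\alpha/(\alpha-1)$, and write $T_\alpha=\sum_v\varphi(x_v)$. The function $\varphi$ has three properties:

- (P1) $0\le\varphi(x)\le|x|$ for $x\ne\emptyset$.
- (P2) Increasing an entry of $x$ does not increase $\varphi(x)$.
- (P3) $\varphi(x)\le1$ if some entry of $x$ is at least $|x|^a$.

We apply Lemma 3.4 with $H_1=H_0$.

(a) If $\theta\le0$, then (3.3) and (P2) give $Y_k\le Y_1$. Lemma 3.4(a) and (P1) then give $\mu(k)\le z(e^{\lambda+|\theta|}Y_1)^k/k!$ for $k\ge1$.

(b) Let $\theta>0$. Now $Y_k$ is non-decreasing in $k$, and (3.4) gives
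$$Y_k\le k\,e^{\lambda+\theta}z^{-1/k}.\tag{3.5}$$

*Step 1: moments of order $p<\alpha$ are finite.* We may assume $p>1$. In this step constants may depend on $\theta$ and $\rho$. By (3.5), $Y_k\le Ak$ for some constant $A$.

Fix $\epsilon>0$. Call $u$ a *client* of its neighbor $v$ if both of the following hold:

- $d_v$ is strictly larger than $d_u$ and than the degree of every other neighbor of $u$;
- $d_u^a>\epsilon d_v$.

Every vertex is a client of at most one vertex. If the root has degree $k$, then whether $u$ is its client depends only on $x=x_{u\setminus o}$.

If the first condition fails, then $\varphi(x+k)=\varphi(x+1)$, so $y_k(x)=y_1(x)$. If the second fails, then (P3) and (3.3) give $y_k(x)\le e^\theta y_{\lceil\epsilon k\rceil}(x)$. Hence, for large $k$, the contribution $Y_k'$ of non-clients to $Y_k$ satisfies
$$Y_k'\le Y_1+e^\theta A\lceil\epsilon k\rceil\le2e^\theta A\epsilon k.$$
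By Lemma 3.4(a), the probability that $d=k$ and at least $k/2$ neighbors of the root are not its clients is at most
$$\frac z{k!}e^{\lambda k}2^k(Y_k'Y_k)^{k/2}\le z\big(2e^{\lambda+1}A\sqrt{2e^\theta\epsilon}\big)^k.$$
Choose $\epsilon$ so that the last expression is at most $z2^{-k}$.

Now let each vertex $v$ with $d_v\le N$ and more than $d_v/2$ clients divide the mass $d_v^p$ equally among its clients. A vertex $u$ receives at most $2\epsilon^{1-p}d_u^{p'}1\{d_u\le N\}$, where $p':=a(p-1)$. Since $p<\alpha$, we have $p'<p$. Mass transport and Hölder's inequality give
$$\rho[d^p;d\le N]\le C+C\,\rho[d^p;d\le N]^{p'/p},$$
with $C$ independent of $N$. Therefore $\rho[d^p]<\infty$.

*Step 2: prominent vertices are rare.* From now on $\theta$ is large, and constants depend on neither $\theta$ nor $\rho$.

Consider the tree whose root has $\lceil k^a\rceil$ children, each of which is adjacent to $k-1$ leaves. On this tree, $T_\alpha$ is at most $2/k+k^{1-\alpha}$ times the number of vertices. So Lemma 3.5 applies.

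In particular $\rho[d]\le C\theta$, so there is $m\le C\theta$ with $\mu(m)\ge1/(C\theta)$. If $m=0$, then $z\ge\mu(m)$. Otherwise (3.4), the inequality $Y_m\le Y_{2m}$, and (3.5) give
$$\mu(m)\le z^{1/2}\big(2e^{1+2\lambda+\theta}\big)^m.$$
In both cases $z\ge e^{-C\theta^2}$. Using (3.5) for $k\ge C\theta$, and monotonicity for smaller $k$, we get $Y_k\le ke^{3\theta}$ for all $k$.

Set $k_l:=\lceil(l+1)^a\rceil$. If the root of $t$ has degree $l$, then (P2) and (P3) give $D(t,k_l)\le1-\varphi(x_o)$. By Markov's inequality,
$$\rho\big(d=l,\ \varphi(x_o)\ge s\big)\le Y_{k_l}e^{-\theta(s-1)}\le k_l\,e^{-\theta(s-4)}.\tag{3.6}$$

*Step 3: moments of order $p>\alpha$ are infinite.* Given $p>\alpha$, choose $\eta\in(0,1)$ so small that $b:=(\alpha-\eta)/(\alpha-1)$ satisfies $1+p/b<p$. Note that $b>1$. Choose $L_p$ such that $k^\eta\ge5$ and $k^{1+p/b}\le k^p/2$ for all $k\ge L_p$.

Let $L\ge L_p$. A vertex of degree $l\ge L$ with $\varphi<l^\eta$ has a neighbor of degree larger than $l^b$. Let it send mass $l^p$ to every such neighbor. A vertex of degree $k$ then receives nothing if $k<L$, and at most $k^{1+p/b}\le k^p/2$ otherwise. So every unimodular measure $\nu$ with $\nu[d^p]<\infty$ satisfies
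$$\nu[d^p;\,d\ge L]\le2\,\nu\big[d^p;\,d\ge L,\ \varphi(x_o)\ge d^\eta\big].\tag{3.7}$$

Suppose that $\rho[d^p]<\infty$ for some $p>\alpha$. By (3.6) and (3.7),
$$\rho[d^p;\,d\ge L]\le2\sum_{l\ge L}l^pk_l\,e^{-\theta l^\eta/5}\qquad\text{for all }L\ge L_p.\tag{3.8}$$
The right side decays faster than every power of $L$, so all moments of $d$ are finite. We may therefore use (3.8) with $p=\alpha+1$ and $L=L_{\alpha+1}$, which depend only on $\alpha$. Together with mass transport, it shows that as $\theta\to\infty$,
$$\rho(M_o\ge L)\le\rho[d+1;\,d\ge L]=o(1).$$
On the other hand, $\varphi(x_o)\ge L^{1-\alpha}$ whenever $M_o<L$. So Lemma 3.5 gives $\rho(M_o<L)=o(1)$. These two bounds are incompatible once $\theta$ exceeds a threshold $\theta_0$, which does not depend on the original $p$.

(c) Enlarge $\lambda$ so that it exceeds $|\log\beta|$ plus the bound on the changes of $H_0$. Choose $p>\alpha$ with $\gamma(p+a+1)<1$, and take $\eta$ and $L\ge L_p$ as in Step 3. Let $O_l$ be the number of vertices of $G$ with degree $l$ and $\varphi\ge l^\eta$.

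By (P1)–(P3), joining an isolated vertex to $k=k_l$ of these vertices lowers $T_\alpha$ by at least $k(l^\eta-2)$. Each graph arises in at most $n$ ways from this operation, and so
$$\mathbb E_{\mathbb Q}\Big[h_0\binom{O_l}{k}\Big]\Big(\frac{e^{\theta(l^\eta-2)-\lambda}}n\Big)^k\le n.$$
Since $\binom Ok\ge(O/k)^k$ for $O\ge k$, it follows that for every $c>0$,
$$\mathbb Q\big(h_0\ge cn,\ O_l\ge k_l+nk_le^{1+\lambda-\theta(l^\eta-2)}\big)\le c^{-1}e^{-k_l}.$$

By Lemmas 3.2(b) and 3.3, we can choose $c$ so that $\mathbb Q(h_0\ge cn)\to1$. Apply (3.7) to $\nu=U(G)$. Outside an event of probability $c^{-1}\sum_{l\ge L}e^{-k_l}+o(1)$, the bound $\max_vd_v\le n^\gamma$ implies
$$U(G)[d^p]\le L^p+\frac2n\sum_{L\le l\le n^\gamma}l^pO_l\le C_L,$$
with $C_L$ independent of $n$.

The set $\{\nu:\nu[d^p]>C_L\}$ is open, and by part (b) it contains all limit states. Hence
$$\limsup_{n\to\infty}\mathbb Q\big(\max_vd_v\le n^\gamma\big)\le c^{-1}\sum_{l\ge L}e^{-k_l}.$$
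Letting $L\to\infty$ completes the proof. ∎

**Proof of Theorem 1.6.** The statistic will be $T=T_{\rm bulk}+T_{\rm hub}$. The first term fixes the structure among vertices of degree at most a large constant $K$. The second ties the frequency of each larger degree to that of a smaller one. Set $\varepsilon':=\varepsilon/8$, and fix an odd integer $j\ge3$ with $q_j>0$.

*Step 1: the hierarchy of degrees.* Let $\eta:=1/(2\tau)$, so that $\eta<1/4$. For $k>K$ and $l\ge0$, set
$$\sigma(k):=\lfloor k^{1-\eta}\rfloor,\qquad m_k:=\Big\lceil\frac{kq_k}{q_{\sigma(k)}}\Big\rceil,\qquad S_l:=\{k>K:\sigma(k)=l\},\qquad s_l:=\sum_{k\in S_l}m_k.$$
A vertex of degree $l$ will be encouraged to have $m_k$ neighbors of degree $k$, for each $k\in S_l$. With $K_0:=\sigma(K+1)$, the set $S_l$ is empty for $l<K_0$.

The assumption on $q$ gives
$$\frac{kq_k}{q_{\sigma(k)}}=k^{1/2+o(1)},\qquad s_l\le l^{\frac{1/2+\eta}{1-\eta}+o(1)}.$$
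The ratio $(1/2+\eta)/(1-\eta)$ is less than one precisely because $\tau>2$. So there is $\delta\in(0,1/4)$ such that, for all large $K$,
$$\frac{kq_k}{q_{\sigma(k)}}\ge k^\delta\quad(k>K),\qquad s_l\le\min\{l^{1-\delta},\,l/20\}\quad(l\ge0).\tag{3.9}$$
We also take $K$ so large that:

- $K_0>j+1$, and $\sigma(k)\le k/2$ for $k>K$;
- $q_l\ge l^{-\tau-1}\ge2e^{-l}$ for $l\ge K_0$;
- $4K^{-\delta}/(1-2^{-\delta})\le\varepsilon'$.

*Step 2: a finite template.* Take a graph from the given sequence with a large number $N$ of vertices. Mark each vertex with its degree, and delete all vertices of degree at least $K_0$. For each $l\in[K_0,K]$, add $\lceil q_lN\rceil$ isolated vertices with mark $l$.

We want each vertex of mark $l$ to have degree $l-s_l$. Let $N'$ be the total shortfall. By local convergence and mass transport,
$$N'\le\Big(2\sum_{l\ge K_0}lq_l+o(1)\Big)N\qquad\text{as }N\to\infty.$$
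Add a connected $(j-1)$-regular graph on $N'$ new vertices of mark $j$, for instance a circulant graph. Use one further edge from each new vertex to make up the shortfall. Call the resulting marked graph $\Gamma$.

Each vertex of mark $l$ has degree $l-s_l$ in $\Gamma$. The original graph was connected and lost at least one vertex, so each component left after the deletion had a shortfall. So did each added isolated vertex. Hence $\Gamma$ is connected.

Let $p_l$ be the fraction of vertices of $\Gamma$ with mark $l$. Call a vertex of $\Gamma$ *intact* if it belongs to the original graph and its $r$-ball there is a tree containing no deleted vertex. Let $\nu(b)$ be the fraction of vertices of $\Gamma$ which are intact and have $r$-ball $b$.

As $K\to\infty$, both $\sum_{l\ge K_0}lq_l$ and the $\rho_*$-probability that $B_r$ contains a vertex of degree at least $K_0$ tend to zero. We may therefore fix first $K$ and then $N$ so that
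$$|p_l-q_l|\le\varepsilon'q_l\quad(l\le K,\ q_l>0),\qquad\sum_b\min\{\nu(b),\rho_*(B_r=b)\}\ge1-\varepsilon'.\tag{3.10}$$

*Step 3: the statistic.* On a marked graph, define colors by the usual refinement procedure [2]. The color $\chi_0(v)$ is the mark of $v$. The color $\chi_{i+1}(v)$ consists of $\chi_i(v)$ and the multiset of $\chi_i$-colors of the neighbors of $v$. The color $\chi_i(v)$ determines the marked $i$-ball around $v$ in the universal cover.

Let $R:=|\Gamma|+r$. On $\Gamma$ the refinement has stabilized by step $R$. So the number $A_{cc'}$ of neighbors of $\chi_R$-color $c'$ is the same for all vertices of $\chi_R$-color $c$.

For a graph $G$, let $G_K$ be the subgraph induced by the vertices of degree at most $K$, each marked with its degree in $G$. Call a vertex of $G_K$ *bad* if its $\chi_{R+1}$-color does not occur in $\Gamma$. Let $T_{\rm bulk}(G)$ be the number of bad vertices. This statistic is admissible and cover invariant.

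Adding an edge to $G$ affects only vertices within $G_K$-distance $R+1$ of its endpoints. So $T_{\rm bulk}$ is Lipschitz with constant $\Lambda_1:=2K^{R+2}$.

Set $\kappa:=(2j^2+3j+1)(\Lambda_1+1)$ and $g(l):=(l-s_l)1\{l>K\}-s_l$. Define $T_{\rm hub}:=\sum_v\varphi(x_v)$, where for a profile $x$ of size $l$,
$$\varphi(x):=20\kappa\,g(l)+(60\kappa+l^\delta)\sum_{k\in S_l}\big(m_k-x(k)\big)_+.$$
By (3.9),
$$|\varphi(x)|\le22\kappa l,\qquad\varphi(x)\ge18\kappa l\ \text{ if }l>K,\qquad\varphi(x)=0\ \text{ if }l<K_0.\tag{3.11}$$
Thus $T$ is admissible with linear $\psi$, and it is cover invariant.

*Step 4: Lemma 3.5 applies to $T$.* We first show that $T_{\rm hub}\ge0$. For a finite graph and $k>K$, let
$$a_k:=\sum_{v:\,d_v=\sigma(k)}\big(m_k-x_v(k)\big)_+.$$
At least $m_kh_{\sigma(k)}-a_k$ edges join a vertex of degree $\sigma(k)$ to one of degree $k$. Counting those endpoints of these edges which have degree above $K$ gives
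$$\sum_{l>K}lh_l\ge\sum_l\big(1+1\{l>K\}\big)s_lh_l-2\sum_ka_k.$$
This says that $\sum_lg(l)h_l\ge-2\sum_ka_k$, which implies $T_{\rm hub}\ge0$.

Next we construct graphs on which $T$ is small. Let $n_l:=p_l|\Gamma|$ for $l\le K$, and $n_k:=m_kn_{\sigma(k)}/(k-s_k)$ for $k>K$. Since $\sum_{k\in S_l}kn_k\le2s_ln_l\le ln_l/10$, we have $\sum_lln_l<\infty$.

Fix $L$ with $\sigma(L+1)>K$, and let $W$ be a large integer such that $Wn_k$ is an integer for all $k\le L$. Take $W$ copies of $\Gamma$, and add $Wn_k$ vertices of mark $k$ for each $k\in(K,L]$. Then add edges as follows.

- For $K<k\le L$, join the vertices of mark $\sigma(k)$ to those of mark $k$ by a simple bipartite graph, with degrees $m_k$ on the first side and $k-s_k$ on the second. This is possible because the edge counts match and both sides are large.
- For $k>L\ge\sigma(k)$, attach $m_k$ new leaves to each vertex of mark $\sigma(k)$.

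In the resulting graph $G$, every marked vertex has degree equal to its mark. Only the new leaves can be bad, and $\sum_lg(l)h_l$ equals minus their number. Only vertices of degree at least $\sigma(L+1)$ contribute to the second term of $\varphi$. Therefore
$$\frac{T(G)}{|G|}\le\frac{60\kappa+2}{|\Gamma|}\sum_{l\ge\sigma(L+1)}ln_l,$$
which tends to zero as $L\to\infty$.

*Step 5: degrees at most $K$.* Let $\rho\in\mathcal M(\beta,H_0-\theta T)$. From now on $\theta$ is large, and $o(1)$ refers to $\theta\to\infty$, uniformly in $\rho$.

By Step 4 and Lemma 3.2(c), $\rho[\varphi(x_o)]\ge0$. Lemma 3.5 then shows that both $\rho(o\text{ is bad})$ and $\rho[\varphi(x_o)]$ are $o(1)$. Since $\varphi(x_o)\ge20\kappa g(d)$, we get
$$\tfrac9{10}K\,\rho(d>K)\le K^{1-\delta}+o(1),$$
and so $\rho(d>K)\le\varepsilon'$.

For a $\chi_R$-color $c$ of $\Gamma$, let $\omega_c:=\rho(d\le K,\ \chi_R(o)=c)$. Mass transport along the edges of $G_K$ gives
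$$\omega_cA_{cc'}=\omega_{c'}A_{c'c}+o(1),$$
and we also have $\sum_c\omega_c=\rho(d\le K)+o(1)$. The color frequencies $\gamma_c$ of $\Gamma$ satisfy $\gamma_cA_{cc'}=\gamma_{c'}A_{c'c}$ exactly. As $\Gamma$ is connected, it follows that
$$\omega_c=\rho(d\le K)\,\gamma_c+o(1).$$

Suppose the root of a tree has the color of an intact vertex. Then it has the same $r$-ball as that vertex, because at interior vertices of this ball the mark equals the degree in $G_K$. Hence
$$\mu(l)=\rho(d\le K)\,p_l+o(1)\quad(l\le K),\qquad\rho(B_r=b)\ge\rho(d\le K)\,\nu(b)-o(1).$$
Only finitely many $b$ have $\nu(b)>0$. Together with (3.10), this proves part (a) and gives
$$|\mu(l)/q_l-1|\le3\varepsilon'\qquad(l\le K,\ q_l>0).\tag{3.12}$$

*Step 6: bounds on the demands.* Apply Lemma 3.4 with $H_1=H_0-\theta T_{\rm bulk}$ and $\lambda=(\Lambda_1+1)\theta$. Here $z=\mu(0)\le1$. By (3.3), $y_i\ge y_1$ for all $i$, with equality if $i\le K$.

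The function $\varphi$ vanishes on profiles of sizes $j$ and $j+1$, and $\mu(j)\ge q_j/2$. So (3.4) gives
$$Y_1\le\frac{(j+1)e^{(2j+1)\lambda}}{\mu(j)}\le e^{(2j+2)\lambda},\qquad\frac1z\le\frac{e^{j\lambda}Y_1^j}{\mu(j)}\le e^{(2j^2+3j+1)\lambda}.$$
Thus $e^\lambda$, $Y_1$ and $1/z$ are all at most $e^{\kappa\theta}$. Using (3.4) once more, together with (3.11), we obtain
$$Y_k\le k\,e^{24\kappa\theta}\qquad(k\ge1).\tag{3.13}$$

Say that $u$ *needs* its neighbor $v$ if $d_v\in S_{d_u}$ and $x_u(d_v)\le m_{d_v}$. A vertex of degree $l$ needs at most $s_l$ of its neighbors. If $u$ does not need $v$, then (3.3) gives
$$y_{d_v}(x_{u\setminus v})=y_1(x_{u\setminus v}).\tag{3.14}$$

In the remaining two steps, $k>K$ and $l=\sigma(k)$. The iterates $k,\sigma(k),\sigma(\sigma(k)),\dots$ at least halve at each step, until they enter $[K_0,K]$. So the iterates $k_i$ which exceed $K$ satisfy
$$4\sum_ik_i^{-\delta}\le\varepsilon'.\tag{3.15}$$

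*Step 7: lower bound for large degrees.* Suppose the root has degree $l$ and $x_o(k)<m_k$. Since $s_l<l$, it has a neighbor $u$ which it does not need. For $x=x_{o\setminus u}$, (3.14) and (3.3) give
$$y_{d_u}(x)=y_1(x)=e^{-\theta(60\kappa+l^\delta)}\,y_k(x).$$
Sum Lemma 3.4(b) over all pairs of profiles that arise in this way, and use (3.13). This gives
$$\rho\big(d=l,\ x_o(k)<m_k\big)\le e^{\lambda-\theta(60\kappa+l^\delta)}\,Y_kY_l\le kl\,e^{-\theta l^\delta}\le\frac{q_l}k.$$
Once $\theta$ is large, the last inequality holds for all $k>K$ at once, because $k\le(l+1)^2$ and $q_l\ge l^{-\tau-1}$.

Counting edges between degrees $l$ and $k$ by mass transport, we get $k\mu(k)\ge m_k(\mu(l)-q_l/k)$. Since $m_k\ge kq_k/q_l$, this yields
$$\frac{\mu(k)}{q_k}\ge\frac{\mu(l)}{q_l}-\frac1k.$$
Iterating, and using (3.12) and (3.15), we conclude that $\mu(k)\ge(1-4\varepsilon')q_k$. In particular $\mu(k)\ge e^{-k}$.

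*Step 8: upper bound for large degrees.* On the event $\{d=k\}$, every edge $ou$ falls into at least one of three cases.

1. The root needs $u$. The expected number of such edges is at most $s_k\mu(k)$.
2. The vertex $u$ needs the root. By mass transport, the expected number of such edges is at most $m_k\mu(l)$.
3. Neither endpoint needs the other. Let $\iota_k$ be the expected number of such edges.

Set $W_k:=\sum_{|x|=k-1}y_1(x)$. Lemma 3.4(b), combined first with (3.14) and then with $y_i\ge y_1$, gives
$$\iota_k\le e^\lambda W_kY_1,\qquad k\mu(k)\ge e^{-\lambda}W_kY_k.$$
Therefore $\iota_k\le k\mu(k)e^{3\kappa\theta}/Y_k$.

By (3.4), (3.11) and $\mu(k)\ge e^{-k}$, we have $Y_k\ge ke^{17\kappa\theta-2}$. So $\iota_k\le\mu(k)$, and adding the three cases gives
$$(k-s_k-1)\,\mu(k)\le m_k\,\mu(l).$$
By (3.9), this implies
$$\frac{\mu(k)}{q_k}\le\frac{1+k^{-\delta}}{1-2k^{-\delta}}\cdot\frac{\mu(l)}{q_l}\le(1+4k^{-\delta})\frac{\mu(l)}{q_l}.$$
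Iterating as before, we get $\mu(k)\le(1+3\varepsilon')e^{\varepsilon'}q_k\le(1+\varepsilon)q_k$. Together with (3.12) and Step 7, this proves part (b). ∎

### 3.2. Proofs of Lemmas 3.2–3.5

**Proof of Lemma 3.2.** (a) We use Finner's inequality [13]. It states that if $f_v\ge0$ are functions of independent variables, and each variable enters at most two of them, then $\mathbb E\prod_vf_v\le\prod_v(\mathbb Ef_v^2)^{1/2}$.

Each edge affects two degrees, and $\mathbb P(d_v=i)\le\beta^i/i!$. Hence
$$\mathbb E_{\mathbb P}e^{\Psi/4}\le\Big(\sum_{i\ge0}\frac{\beta^i}{\sqrt{i!}}\Big)^{n/2}\le e^{Cn}.$$
By (1.1), $|H|\le\Psi/8+Cn$. This gives the upper bound on $Z_n$. The lower bound follows from $Z_n\ge\mathbb E_{\mathbb P}H$, and the bound on $\mathbb E_{\mathbb Q}e^{\Psi/8}$ is then immediate. For the last assertion, apply Varadhan's lemma to $\frac14\log(d!)1\{d\le m\}$ and let $m\to\infty$.

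(b) By part (a) and the Cauchy–Schwarz inequality, there is $C_1>0$ such that $\mathbb Q(A)\le e^{C_1n}\mathbb P(A)^{1/2}$ for all events $A$. Let $\mathcal L:=\{I_\beta\le3C_1\}$, which is compact. Theorem 3.1 gives $\mathbb Q(U(G)\in O)\to1$ for every open $O\supset\mathcal L$. So the closed set $\mathcal M:=\mathcal M(\beta,H)$ is contained in $\mathcal L$.

Now let $O\supset\mathcal M$ be open. The compact set $\mathcal L\setminus O$ is covered by finitely many open sets whose probabilities tend to zero. Hence $\mathbb Q(U(G)\in O)\to1$. This also shows that $\mathcal M$ is non-empty.

(c) By part (a), there is $C$ such that $U(G)$ lies in the closed set $\mathcal K:=\{\rho:\rho[\log d!]\le C\}$ with probability tending to one. On $\mathcal K$ the map $\rho\mapsto\rho[F']$ is a uniform limit of continuous truncations, so it is continuous. Thus $\{\rho\in\mathcal K:\rho[F']\in J\}$ is closed and has probability tending to one. It therefore contains every limit state. ∎

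**Proof of Lemma 3.3.** We use a second moment argument of the kind familiar from pseudolikelihood estimation [9]. Let $H$ have depth $r$. Fix $R\ge4r$, and two finite rooted trees $b,b'$ of height at most $R$. Write $\Delta:=\Delta(b,b')$.

Call an ordered pair $(u,v)$ *matched* if the following hold in $G$ after deleting the edge $uv$, should it be present:

- the $R$-balls around $u$ and $v$ are isomorphic to $b$ and $b'$;
- the distance between $u$ and $v$ exceeds $R$.

For such a pair the two $2r$-balls are disjoint, so inserting the edge $uv$ changes $H$ by exactly $\Delta$.

Let $N_1$ be the number of matched pairs which are edges of $G$, and let $n_b$ be the number of vertices with $R$-ball $b$. Then $N_1=O(n)$, and the number of matched pairs which are not edges is $n_bn_{b'}+O(n)$. Consider the bounded random variable
$$X:=\frac{N_1}n-\beta e^\Delta\,\frac{n_bn_{b'}}{n^2}.$$

Inserting the edge of a matched pair $(u,v)$ alters $R$-balls only around vertices within distance $R-1$ of $u$ or $v$. There are at most $|b|+|b'|$ such vertices, and each has degree at most $|b|+|b'|$. So the insertion changes $X$ by $O(1/n)$. By (1.3),
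$$\mathbb E_{\mathbb Q}[XN_1]=\frac{\beta e^\Delta}{n-\beta}\,\mathbb E_{\mathbb Q}\sum_{\substack{(u,v)\text{ matched}\\ uv\notin G}}X(G+uv)=\frac{\beta e^\Delta}n\,\mathbb E_{\mathbb Q}[Xn_bn_{b'}]+O(1).$$
This says that $\mathbb E_{\mathbb Q}X^2=O(1/n)$.

Now $X$ is a continuous function of $U(G)$, and this function does not depend on $n$. So it vanishes at every limit state. By Lemma 3.2(b) and Theorem 3.1, limit states are supported on trees, where the condition on distances is automatic.

We have thus proved (3.1) for the indicator of $\{B_R=b\}\times\{B_R=b'\}$. These sets, together with the empty set, form a $\pi$-system which generates the Borel sets, and countably many of them cover the space. Hence (3.1) holds for all $f$.

Equation (3.2) is trivial for $k=0$. For $k\ge1$, apply (3.1) to the function
$$(t,t')\mapsto1\{d(t)=k-1\}\,f(\text{branches of }t,\ t').$$
The left side becomes $k\rho[f;d=k]$, and the induction hypothesis evaluates the right side. This gives (3.2).

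Finally, if $\mu(0)$ were zero, then (3.2) would give $\mu(k)=0$ for all $k$. So $\mu(0)>0$, and then (3.2) gives $\mu(k)>0$ for all $k$. ∎

**Proof of Lemma 3.4.** Joining an isolated vertex $o$ to the roots of $t_1,\dots,t_k$ changes $H_1$ by at most $\Lambda k$. It changes $\sum_v\varphi(x_v)$ by exactly
$$\varphi(x_o)-\varphi(\emptyset)+\sum_{i=1}^kD(t_i,k).$$
Substituting into (3.2) gives part (a). Since $\varphi$ is bounded on profiles of size $k$, and $0<\mu(k)\le1$, it follows that $0<Y_k<\infty$.

Similarly, let $t,t'$ have root profiles $x,x'$. Joining their roots changes $H_1$ by at most $\Lambda$, and changes $\sum_v\varphi(x_v)$ by $D(t,|x'|+1)+D(t',|x|+1)$. Substituting into (3.1) gives part (b). ∎

**Proof of Lemma 3.5.** Fix a finite graph $\Gamma$, and let $N:=\lfloor n/|\Gamma|\rfloor$. Replace each vertex of $\Gamma$ by a fixed block of $N$ vertices, and each edge by a perfect matching between the two blocks. Leave the remaining vertices isolated.

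This produces $(N!)^{E(\Gamma)}$ distinct graphs. For large $n$, each has $\mathbb P$-probability at least $(\beta/n)^{NE(\Gamma)}e^{-\beta n}$. On each of them $|H_0|\le C_\Gamma n$, and cover invariance gives $T=NT(\Gamma)+O(1)$. Therefore
$$\liminf_{n\to\infty}\frac1nZ_n(\beta,H_0-\theta T)\ge-\theta\,\frac{T(\Gamma)}{|\Gamma|}-C_\Gamma,$$
with $C_\Gamma$ independent of $\theta$.

By assumption $T\ge0$, and by Lemma 3.2(a) we have $\mathbb E_{\mathbb P}e^{H_0+2E(G)}\le e^{Cn}$. So for $\theta,s>0$,
$$\mathbb Q(T\ge sn)\le e^{Cn-\theta sn-Z_n},\qquad\mathbb Q(2E(G)\ge sn)\le e^{Cn-sn-Z_n}.$$
Lemma 3.2(c) now gives
$$0\le\rho[F']\le\frac{T(\Gamma)}{|\Gamma|}+\frac{C+C_\Gamma}\theta,\qquad\rho[d]\le\theta\,\frac{T(\Gamma)}{|\Gamma|}+C+C_\Gamma.$$
Since $T(\Gamma)/|\Gamma|$ can be made arbitrarily small, the lemma follows. ∎

### 3.3. Proof of Theorem 1.9

Write $\tilde H(t):=H(t)-|t|H(\bullet)$. If a finite rooted tree $(t,o)$ has branches $t_1,\dots,t_k$, then
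$$\Delta_*(t_1,\dots,t_k)=\tilde H(t)-\sum_{i=1}^k\tilde H(t_i).$$
By (3.2) and induction on $|t|$, every limit state therefore satisfies
$$\rho(\{(t,o)\})=\frac{\mu(0)^{|t|}\,\beta^{E(t)}\,e^{\tilde H(t)}}{|\mathrm{Aut}(t,o)|}.$$

Let $\pi_t(\rho)$ be the $\rho$-probability that the underlying unrooted graph is $t$. Summing over the non-isomorphic choices of root gives
$$\log\frac{|\mathrm{Aut}(t)|\,\pi_t(\rho)}{|t|\,\mu_\rho(0)^{|t|}}=(\log\beta,\theta_1,\dots,\theta_p)\cdot V(t)\qquad\text{for all }\rho\in\mathcal M(\beta,H).$$

The left side is continuous on a neighborhood of $\mathcal M(\beta,H)$. At $\rho=U(G)$ it equals the response variable in the theorem, since $\pi_t(U(G))=|t|N_t(G)/n$. By Theorem 1.4(c), each response is defined with probability tending to one, and converges in probability to the right side. The design matrix is fixed and has full column rank, so the least squares estimate is consistent. ∎

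## References

[1] Aldous, D. and Lyons, R. (2007). Processes on unimodular random networks. *Electron. J. Probab.* **12** 1454–1508.

[2] Angluin, D. (1980). Local and global properties in networks of processors. *Proc. 12th ACM Symposium on Theory of Computing* 82–93.

[3] Baiesi, M. and Manna, S. S. (2003). Scale-free networks from a Hamiltonian dynamics. *Phys. Rev. E* **68** 047103.

[4] Berg, J. and Lässig, M. (2002). Correlated random networks. *Phys. Rev. Lett.* **89** 228701.

[5] Berger, N., Borgs, C., Chayes, J. T. and Saberi, A. (2014). Asymptotic behavior and distributional limits of preferential attachment graphs. *Ann. Probab.* **42** 1–40.

[6] Bordenave, C. and Caputo, P. (2015). Large deviations of empirical neighborhood distribution in sparse random graphs. *Probab. Theory Related Fields* **163** 149–222.

[7] Burda, Z., Correia, J. D. and Krzywicki, A. (2001). Statistical ensemble of scale-free random graphs. *Phys. Rev. E* **64** 046118.

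[8] Chakraborty, S., van der Hofstad, R. and den Hollander, F. (2024). Tame sparse exponential random graphs. arXiv:2406.17390.

[9] Chatterjee, S. (2007). Estimation in spin glasses: a first step. *Ann. Statist.* **35** 1931–1946.

[10] Chatterjee, S. and Diaconis, P. (2013). Estimating and understanding exponential random graph models. *Ann. Statist.* **41** 2428–2461.

[11] Cook, N. A. and Dembo, A. (2022). Typical structure of sparse exponential random graph models. arXiv:2208.06397.

[12] Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

[13] Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* **20** 1893–1901.

[14] Frank, O. and Strauss, D. (1986). Markov graphs. *J. Amer. Statist. Assoc.* **81** 832–842.

[15] Handcock, M. S. (2003). Assessing degeneracy in statistical models of social networks. Working Paper 39, Center for Statistics and the Social Sciences, University of Washington.

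[16] van der Hofstad, R. (2017, 2024). *Random Graphs and Complex Networks*, Volumes 1 and 2. Cambridge University Press.

[17] Lovász, L. and Sós, V. T. (2008). Generalized quasirandom graphs. *J. Combin. Theory Ser. B* **98** 146–163.

[18] Mukherjee, S. (2020). Degeneracy in sparse ERGMs with functions of degrees as sufficient statistics. *Bernoulli* **26** 1016–1043.

[19] Nguyen, X. X. and Zessin, H. (1979). Integral and differential characterizations of the Gibbs process. *Math. Nachr.* **88** 105–115.

[20] Palla, G., Derényi, I., Farkas, I. and Vicsek, T. (2004). Statistical mechanics of topological phase transitions in networks. *Phys. Rev. E* **69** 046117.

[21] Snijders, T. A. B., Pattison, P. E., Robins, G. L. and Handcock, M. S. (2006). New specifications for exponential random graph models. *Sociological Methodology* **36** 99–153.
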